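# Inverse Filtering for Hidden Markov Models from Logarithmically Many Binary Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent tracks a hidden Markov chain through a private sensor and makes one binary logit decision per time step. We observe only the decisions, over repeated episodes. We prove that, for almost every such agent, the law of the first $\log_2(d+1)+7$ decisions determines all $d$ parameters up to relabeling: the prior, the dynamics, the sensor and the utility. Fewer than $\log_2(d+1)$ decisions do not suffice. Longer episodes determine both the true model and the agent's own model when the two differ. Moreover, no correctly specified finite-state Bayesian agent, of any size, can imitate a generic misspecified one. These results rest on a general theorem for logit agents with private observations, proved by functional transcendence: two extra decisions turn local identifiability into global recovery of the agent's internal scores.

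## 1 Introduction

The filter of a *hidden Markov model* (HMM) converts sensor readings into posterior distributions. Mattila, Rojas, Krishnamurthy and Wahlberg [1] showed that this conversion can be undone: the posteriors and the transition matrix reveal the sensor. They left open the cases where the dynamics are unknown and where only actions are visible. This paper treats both at once:

> *Given only the binary decisions of an agent that runs an HMM filter, determine the dynamics it tracks, the sensor it owns, its prior and its utility. How many consecutive decisions are needed?*

We see no states, observations, posteriors, payoffs or covariates. After $n$ steps the agent may hold any of $Y^n$ posteriors, where $Y$ is the size of its observation alphabet, while our data take only $2^n$ values. Even so, counting parameters gives the right answer to within seven decisions.

**Applications** Remote calibration of an adversary's sensor has been studied with a known probing sequence [2, 3]. Our results show that, in principle, the probing sequence can be dispensed with. In economics and neuroscience, models of Bayesian learners are fitted to choices [5, 6], and one wants to know whether poor information, wrong beliefs and unusual preferences can be told apart. For the agents considered here, they generically can.

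**Contributions**

1. We prove generic global identifiability from actions alone, with an episode length that is optimal up to an additive constant (Theorem 2).
2. We separate the true model from the one that a mismatched filter uses (Theorem 3), and treat competing explanations of unbounded size (Theorem 4).
3. We derive these from a theorem about arbitrary learning rules that are rational functions of their parameters (Theorem 1).

**Related work** The closest works are [2] and [3]. In [2], an unknown transition matrix is recovered from full posteriors, and the sensor of a mismatched adversary is calibrated using the true state sequence. In [3], the sensor is estimated from actions by maximum likelihood, with the states, dynamics and policy known. Chang et al. [4] identify partially observed models with logit choices when the analyst sees the observations. Bunting et al. [5] use continuous outcomes in addition to choices. We know of no earlier global identifiability theorem for an HMM filter from its actions alone.

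When the observations are visible, windows of length $O(\log_Y X)$ identify a generic HMM with $X$ states [9, 10]. Tensor and operator methods [7–9] need data rich enough to distinguish the values of a latent variable. Here that variable is the posterior, whose number of values grows exponentially with time. We instead use Ax's theorem [11] to reduce the problem to the linear independence of sigmoids, known from neural networks [12].

## 2 Preliminaries

This section defines the agents, the problems and the assumptions. We write $\mathbb 1$ for the vector of ones and $\sigma(t)=1/(1+e^{-t})$. "Almost every" refers to Lebesgue measure on the free parameters.

### 2.1 HMM filters and logit actions

A Markov chain on $\{1,\dots,X\}$ has initial law $\pi_0$ and transition matrix $P$. It emits observations $y_k\in\{1,\dots,Y\}$ through the likelihood matrix $B=[b_1\dots b_Y]$. Put $B_j=\operatorname{diag}(b_j)$ and $M_j=PB_j$. For a word $w=w_1\cdots w_k$, define

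$$M_w=M_{w_1}\cdots M_{w_k},\qquad \alpha(w)=\pi_0^TM_w,\qquad p(w)=\alpha(w)\mathbb 1 .$$

Thus $p(w)=\Pr[y_{1:k}=w]$, and the posterior after $w$ is $\alpha(w)/p(w)$.

Let $c\in\mathbb R^X$ be the utility of action 1 relative to action 0. The agent's *score* is its expected utility,

$$r(w)=\alpha(w)c/p(w).$$

Given the observations, the actions $a_k\in\{0,1\}$ are independent and follow the logit rule

$$\Pr[a_k=1\mid y_1,y_2,\dots]=\sigma(r(y_{1:k})).\tag{1}$$

Any temperature is absorbed in $c$. We call $\theta=(\pi_0,P,B,c)$ a *matched agent*. It has

$$d=X(X+Y)-1$$

free parameters. A *relabeling* permutes the states and the observation symbols.

A *mismatched agent* receives observations from $(\pi_0,P,B)$, but computes its scores from another HMM $(\hat\pi_0,\hat P,\hat B)$ with $\hat X$ states and a utility $c\in\mathbb R^{\hat X}$. It has $\bar d=X(X+Y-1)+\hat X(\hat X+Y)-2$ free parameters.

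### 2.2 Problem formulations

The data are independent episodes, each starting from the prior. They determine $\Phi_n(\theta)$, the law of $(a_1,\dots,a_n)$.

**Problem 1** (Matched filter). *Reconstruct a matched agent from $\Phi_n$, with $n$ as small as possible.*

**Problem 2** (Mismatched filter). *Reconstruct both HMMs and the utility of a mismatched agent from $\Phi_n$.*

**Problem 3** (Unbounded dimensions). *Decide whether the action law can be explained by a matched agent of any size, and find the smallest such size.*

### 2.3 Inverse filtering as a mixture problem

A *rational family* consists of an open set $\Theta\subset\mathbb R^d$, an alphabet of size $Y\ge2$, and functions $p(w)$ and $r(w)$ of $\theta$. These are ratios of polynomials whose denominators do not vanish on $\Theta$. The $p(w)$ are the word probabilities of an observation process, and the actions follow (1). For $a\in\{0,1\}^k$ and $|w|\ge k$, put

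$$g_w(a)=\prod_{j=1}^k s_{w_{1:j}}^{a_j}(1-s_{w_{1:j}})^{1-a_j},\qquad s_u=\sigma(r(u)).$$

Then

$$\Phi_n(\theta)(a)=\sum_{|w|=n}p(w)g_w(a).\tag{2}$$

This is a mixture of $Y^n$ product laws on $2^n$ points. With free weights and scores, it would be far from identifiable.

Primes refer to a second rational family. We call $\theta'$ a *rival of $\theta$ at horizon $n$* if $\Phi_n'(\theta')=\Phi_n(\theta)$. Horizon $\infty$ means every finite horizon. Two agents *have the same tree to depth $k$* if a bijection $\varphi$ between their words of length at most $k$ preserves lengths and prefixes and satisfies

$$p'(\varphi w)=p(w),\qquad r'(\varphi w)=r(w)\qquad(1\le |w|\le k).\tag{3}$$

### 2.4 Assumptions

The first assumption applies to all HMM agents, unless stated otherwise.

**Assumption 1** (Positivity). *State spaces and alphabets have at least two elements. Priors, transition matrices and likelihood matrices are elementwise positive. For mismatched agents, $\hat P$ is invertible.*

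The second concerns general rational families. For HMMs we prove it.

**Assumption 2** (Independent scores). *All $p(w)$ are positive. The constant 1 and the functions $r(w)$, $|w|\ge1$, are linearly independent.*

## 3 Solution to the inverse filtering problem for a matched filter

We begin with two lemmas. All proofs are in Appendix A.

**Lemma 1.** *The families of matched agents and of mismatched agents satisfy Assumption 2.*

**Lemma 2.** *Fix two rational families and a horizon $n\le\infty$. For almost every $\theta_0$, each rival of $\theta_0$ equals $\psi(\theta_0)$ for some analytic map $\psi$, defined on a ball around $\theta_0$, such that $\psi(\theta)$ is a rival of $\theta$ throughout the ball.*

We call $\psi$ a *branch*. Lemma 2 turns a coincidence between numbers into an identity between functions.

### 3.1 From actions to scores

Along a branch, Ax's theorem allows at most $d'$ independent algebraic relations among the exponentials of the scores, apart from those induced by rational linear relations among the scores. At a time step that adds no such relation, the new exponentials can be varied while the parameters stay fixed. The sigmoids on the two sides of (2) must then cancel one another.

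**Theorem 1.** *Let a rational family satisfy Assumption 2. Fix any second rational family and any $k\ge1$. The following hold for almost every $\theta$ and every $\theta'$.*

*i) If $Y'\le Y$ and $\theta'$ is a rival at horizon $k+2d'+2$, then $Y'=Y$ and the agents have the same tree to depth $k$.*

*ii) Suppose that the Jacobian of $\Phi_k$ has rank $d$ almost everywhere, that $d'\le d$, and that the second family also satisfies Assumption 2. If $\theta'$ is a rival at horizon $k+2$, then $d'=d$, $Y'=Y$, and the agents have the same tree to depth $k$.*

*iii) If $\theta'$ is a rival at horizon $\infty$, then $Y'\ge Y$, and for all large $n$ the score at time $n$ has the same law for both agents.*

*In i) and ii), one bijection $\varphi$ satisfies (3) along a whole branch through $\theta'$.*

Neither agent in Theorem 1 has to be Bayesian.

### 3.2 From scores to the HMM

Define

$$m=\lceil\log_2X\rceil,\qquad \ell=\lceil\log_2Y\rceil,\qquad n_0=2+m+\max(m+1,\ell).$$

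**Lemma 3.** *For almost every matched agent, the Jacobian of $\Phi_{n_0}$ has rank $d$. The Jacobian of $(\pi_0,P,B)\mapsto(p(w))_{|w|\le n_0}$ also has full column rank.*

The proof uses the algebraic independence of the $s_u$. It lets us compute the rank with a policy of our own choosing, and we choose one that spells out the observations.

The bijection in (3) might still permute the symbols differently after different histories. Excluding this gives the main result.

**Theorem 2.** *Let $X,Y\ge2$ and $n^*=n_0+2$, so that $n^*<\log_2(d+1)+7$. For almost every matched agent $\theta$:*

*i) Every matched agent with at most $d$ parameters and the same law of $(a_1,\dots,a_{n^*})$ is a relabeling of $\theta$. In particular, it has the same $X$ and $Y$.*

*ii) If $n<\log_2(d+1)$, a continuum of matched agents of the same dimensions have the same law of $(a_1,\dots,a_n)$ as $\theta$.*

The rival in i) need not be generic or close to $\theta$. The theorem also covers $Y>X$, where the column rank assumption of [1] fails.

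**Remark 1.** The randomness in (1) is useful to the observer. Under the deterministic rule $a_k=\mathbf 1\{r(y_{1:k})>0\}$, the law of finitely many actions is locally constant in $c$ at almost every $\theta$.

## 4 Solution to the inverse filtering problem for a mismatched filter

For a mismatched agent, the weights in (2) come from the true HMM and the scores come from the agent's HMM. Theorem 1 recovers both collections, so the two models can be reconstructed separately.

**Theorem 3.** *For almost every mismatched agent, every mismatched rival at horizon $4\bar d$ with $X'\le X$, $\hat X'\le\hat X$ and $Y'\le Y$ has the same dimensions. After relabeling the symbols and the two state spaces,*

$$(\pi_0',P',B')=(\pi_0,P,B),\qquad(\hat\pi_0',\hat P',c')=(\hat\pi_0,\hat P,c),\qquad \hat b_j'=\kappa_j\hat b_j$$

*for some $\kappa_j>0$. If $Y\le\hat X$, then $\hat B'=\hat B$. The same holds for almost every matched agent, regarded as a mismatched agent whose two HMMs coincide.*

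The factors $\kappa_j$ cancel in Bayes' rule, so no data could reveal them. They are the column scalings already met in [1].

A larger hidden state space might be expected to explain away a mismatch. The solution to Problem 3 shows that it cannot.

**Theorem 4.** *Consider matched rivals at horizon $\infty$, of any finite dimensions and with zero entries allowed.*

*i) For almost every matched agent, all such rivals have $X'\ge X$ and $Y'\ge Y$.*

*ii) Almost every mismatched agent has no such rival.*

## 5 Estimation from finitely many episodes

The parameter space is not compact, so consistency does not follow from identifiability alone. It nevertheless holds generically.

**Corollary 1.** *Fix $X$, $Y$ and $n\ge n^*$, and observe the actions in $T$ independent episodes of length $n$. For almost every matched agent $\theta$, the Fisher information $I(\theta)$ is nonsingular, and a maximum likelihood estimate $\theta_T$ exists with probability tending to one. After relabeling,*

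$$\sqrt T(\theta_T-\theta)\Rightarrow\mathcal N(0,I(\theta)^{-1}).$$

As an illustration, the sleep model in [1] has $X=Y=5$. A generic agent of that size has 49 parameters. Episodes of eleven binary decisions identify them all, and episodes of five do not.

## 6 Conclusions

Short sequences of binary logit decisions generically determine a Bayesian agent's prior, dynamics, sensor and utility. The required length is $\log_2 d+O(1)$. Longer sequences also reveal how the agent's model differs from the truth.

The exceptional null sets are not explicit, so structured subfamilies, such as stationary priors, need separate treatment. We give no bound on the conditioning of $I(\theta)$ or on the cost of maximizing the likelihood. Other choice rules, larger action sets and a single unrestarted trajectory are not covered.

## References

[1] R. Mattila, C. R. Rojas, V. Krishnamurthy, B. Wahlberg. Inverse filtering for hidden Markov models. *NIPS*, 2017.

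[2] R. Mattila, C. R. Rojas, V. Krishnamurthy, B. Wahlberg. Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems. arXiv:2001.11809.

[3] V. Krishnamurthy, M. Rangaswamy. How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems. arXiv:1905.07230.

[4] Y. Chang, A. Garcia, Z. Wang, L. Sun. Structural estimation of partially observable Markov decision processes. arXiv:2008.00500.

[5] J. Bunting, P. Diegert, A. Maurel. Heterogeneity, uncertainty and learning: semiparametric identification and estimation. arXiv:2402.08575.

[6] M. Kwon, S. Daptardar, P. Schrater, X. Pitkow. Inverse rational control with partially observable continuous nonlinear dynamics. *NeurIPS*, 2020.

[7] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.

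[8] Y. Hu, M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171, 2012.

[9] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698.

[10] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. *NIPS*, 2017.

[11] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[12] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

[13] A. Lempel. m-ary closed sequences. *J. Combin. Theory A* 10, 1971.

[14] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

[16] M. Birch. A new proof of the Pearson–Fisher theorem. *Ann. Math. Statist.* 35, 1964.

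[17] A. Onishchik, E. Vinberg. *Lie Groups and Algebraic Groups*. Springer, 1990.

## A Proofs

A polynomial in the parameters that is nonzero at one point, even a boundary point, is nonzero almost everywhere. We use this repeatedly.

### A.1 Proof of Lemma 1

We claim that, for almost every $(P,B)$, the vectors $M_w\mathbb 1$ are pairwise non-parallel. We may take $P$ invertible and cancel the common prefix of two distinct words.

- Suppose the remaining words are $iu$ and $jv$, with letters $i\ne j$. When $P$ has rank one, $B_iM_u\mathbb 1$ and $B_jM_v\mathbb 1$ are positive multiples of $b_i$ and $b_j$. They are therefore non-parallel for almost every $(P,B)$, and so are their images under $P$.
- Suppose one remaining word is empty and the other is $w$. At $P=I$, the entries $\prod_kB_{x,w_k}$ of $M_w\mathbb 1$ are unequal for almost every $B$.

This proves the claim.

Fix such $(P,B)$, and fix $c$ not parallel to $\mathbb 1$. The score $r(w)=\pi_0^TM_wc/\pi_0^TM_w\mathbb 1$ is homogeneous of degree zero in $\pi_0\in\mathbb R^X$. It has a pole exactly along the hyperplane orthogonal to $M_w\mathbb 1$. These hyperplanes are distinct, so no nontrivial linear combination of scores is constant. For mismatched agents, apply this to the agent's HMM. ∎

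### A.2 Proof of Lemma 2

We use a standard argument from real analytic geometry; compare [14]. Let $\mathcal A$ be the countable ring generated by the entries of $\Phi_j(\theta)-\Phi_j'(\theta')$, for finite $j\le n$, and all their partial derivatives.

Let $z=(\theta_0,\theta_0')$ be a rival pair. Choose $f_1,\dots,f_t\in\mathcal A$ that vanish at $z$ and have independent gradients there, with $t$ maximal. Let $\mathcal M$ be the analytic manifold on which the $f_i$ vanish with independent gradients. By Cramer's rule, its tangent spaces near $z$ are spanned by vector fields $\xi$ with coefficients in $\mathcal A$.

If $f\in\mathcal A$ vanishes at $z$, maximality gives $\xi f(z)=0$. Since $\xi f\in\mathcal A$, all iterated derivatives of $f$ along $\mathcal M$ vanish at $z$. Hence $f$ vanishes on the component of $\mathcal M$ through $z$. That component therefore consists of rival pairs.

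There are countably many possible $\mathcal M$. By Sard's theorem, almost every $\theta_0$ is a regular value of all the projections $\mathcal M\to\Theta$. A local analytic section through $z$ gives $\psi$. ∎

### A.3 Proof of Theorem 1

Fix a branch $\psi$. We regard all quantities, primed or not, as analytic functions of $\theta$ on its ball. Transcendence degrees are taken over $\mathbb R$.

Ax's theorem [11, Theorem 3] implies the following. If analytic functions $v_1,\dots,v_s$ on a ball are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}\mathbb R(v_1,\dots,v_s,e^{v_1},\dots,e^{v_s})\ge s+\operatorname{rank}(\partial v_i/\partial\theta_j).$$

Extend the $v_i$ by $t$ coordinates of $\theta$ to a basis, modulo constants, of the $\mathbb Q$-span of the $v_i$ and all coordinates. The extended Jacobian has rank $d$. Applying the theorem and discarding the $t$ added exponentials gives

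$$\operatorname{trdeg}\mathbb R(\theta,v_1,\dots,v_s,e^{v_1},\dots,e^{v_s})\ge d+s.\tag{4}$$

**Step 1: counting algebraic relations.** Let $W_k$ be the $\mathbb Q$-span of $\mathbb R$ and the true and rival scores of words of lengths $1,\dots,k$. Put

$$\omega_k=\dim_{\mathbb Q}(W_k/\mathbb R),\qquad K_k=\mathbb R(\theta,\psi,e^v:v\in W_k),\qquad\delta_k=\operatorname{trdeg}K_k-d-\omega_k.$$

All scores lie in $K_0$, so (4) gives $\delta_k\ge0$. Each new dimension of $W_k$ raises the transcendence degree by at most one. Hence

$$d'\ge\delta_0\ge\delta_1\ge\dots\ge0.\tag{5}$$

Moreover, for $k$ at most the horizon,

$$\delta_k=0\quad\text{if the Jacobian }J'\text{ of }\Phi_k'\text{ has full column rank at some }\psi(\theta).\tag{6}$$

To prove (6), recall that the $\mathbb R$-derivations of $K_k$ form a vector space of dimension $\operatorname{trdeg}K_k$. Impose on a derivation $\partial$ the $d+\omega_k$ linear conditions $\partial\theta=0$ and $\partial e^v=e^v\partial v$, for $v$ in a basis of $W_k/\mathbb R$. The second condition then holds on all of $W_k$. Thus the chain rule applies to $\Phi_k=\Phi_k'\circ\psi$ and gives $J'\partial\psi=0$. It follows that $\partial\psi=0$, and so $\partial=0$. Hence $\operatorname{trdeg}K_k\le d+\omega_k$.

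**Step 2: matching one score.** Suppose that $k<n$, that $\delta_k=\delta_n$, and that $\Phi_n=\Phi_n'\circ\psi$. For a true word $w$ of length $n$, define

$$C^\pm(w)=\{w':|w'|=n,\ r'(w')=\pm r(w)\text{ identically}\}.$$

By Assumption 2, all these sets are disjoint. We claim that, if $r(w)\notin W_k$, then for every $a\in\{0,1\}^k$,

$$p(w)g_w(a)=\sum_{w'\in C^+(w)}p'(w')g'_{w'}(a)-\sum_{w'\in C^-(w)}p'(w')g'_{w'}(a).\tag{7}$$

Equating the two probabilities of $\{a_{1:k}=a,\ a_n=1\}$ gives

$$\sum_i\mu_i\,\sigma(\rho_i)=0.\tag{8}$$

Here $i$ runs over the true and rival words of length $n$, and $\rho_i$ is the corresponding score. The coefficient $\mu_i\in K_k$ is $p\,g(a)$ for a true word and $-p'g'(a)$ for a rival word.

Choose a basis $v_1,\dots,v_s$ of $W_n$ modulo $W_k$, scaled so that $\rho_i\in W_k+\nu_i\cdot v$ with $\nu_i\in\mathbb Z^s$. Since $\delta_k=\delta_n$, the $e^{v_j}$ are algebraically independent over $K_k$. After clearing denominators, (8) is a Laurent polynomial identity in them with coefficients in $K_k$. It therefore survives the replacement of $e^{v_j}$ by $e^{v_j+t_j\tau}$. Choose $t\in\mathbb R^s$ such that $\nu_i\cdot t\ne0$ whenever $\nu_i\ne0$. Then

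$$\sum_i\mu_i(\theta)\,\sigma\big(\rho_i(\theta)+(\nu_i\cdot t)\tau\big)=0\qquad\text{for all }\theta\text{ and }\tau.\tag{9}$$

The constant 1 and the functions $\tau\mapsto\sigma(\beta+\gamma\tau)$, for distinct pairs $(\beta,\gamma)$ with $\gamma>0$, are linearly independent [12]. Indeed, in any combination, a term with the largest $\gamma$ has the pole $(\pi\sqrt{-1}-\beta)/\gamma$, which no other term shares.

Take $\theta$ such that $\rho_i(\theta)=\pm r(w)(\theta)$ only when the equality holds identically. Such $\theta$ are dense. Use $\sigma(-x)=1-\sigma(x)$ to remove negative slopes from (9). The term of $w$ has nonzero slope, and it combines with exactly the terms of $C^\pm(w)$. Their total coefficient must vanish, which is (7). Continuity extends (7) to the whole ball.

**Step 3: matching the whole tree.** Keep the hypotheses of Step 2, with $n=k+2$ and $Y'\le Y$. We show that $Y'=Y$ and that (3) holds.

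Call a true word $w$ of length $n$ *simple* if $r(w)\notin W_k$ and $C^+(w)\cup C^-(w)$ has exactly one element $w'$, its *partner*. By positivity in (7), $w'\in C^+(w)$. Summing (7) over $a$, and taking its marginals, gives

$$p'(w')=p(w),\qquad r'(w'_{1:j})=r(w_{1:j})\quad(1\le j\le k).\tag{10}$$

Let $q$ count the true words of length $n$ that are not simple. Let $q'$ count the rival words of length $n$ that are not partners. Then $q'\le q$. A word that is not simple is of one of two kinds.

- *Its score is outside $W_k$.* By (7), $C^+(w)\cup C^-(w)$ is nonempty, so it has at least two elements. None is a partner. There are at most $q'/2$ such words.
- *Its score is in $W_k$.* Let $V_k$ be the $\mathbb Q$-span of $\mathbb R$ and the true scores of length at most $k$. By Assumption 2, there are at most $\dim(W_k/V_k)$ such words. By (10), this quotient is spanned by the scores of those rival words of length at most $k$ that are not prefixes of partners. Such a word of length $j$ has at least $2^{n-j}$ extensions of length $n$, none a partner. Therefore

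$$\dim(W_k/V_k)\le q'\sum_{j=1}^{n-2}2^{j-n}=q'\left(\tfrac12-2^{1-n}\right).$$

Adding the bounds gives $q\le(1-2^{1-n})q$, so $q=0$. Hence $Y'=Y$, and taking partners is a bijection.

By (10), each rival word $u'$ of length $1\le j\le k$ has the score of a true word $u$ of length $j$. By Assumption 2, $u$ is unique. Every length-$n$ extension of $u'$ is thus the partner of an extension of $u$. Both words have $Y^{n-j}$ extensions, so these correspond bijectively. Setting $\varphi u=u'$ gives a prefix-preserving bijection, and (10) yields (3).

**Step 4: conclusion.**

*Proof of i).* By (5), $\delta_j=\delta_{j+2}$ for some $j\in\{k,k+2,\dots,k+2d'\}$. Apply Step 3 at depth $j$.

*Proof of ii).* Differentiate $\Phi_k=\Phi_k'\circ\psi$. The left side has rank $d$ almost everywhere. Hence $d'=d$, and both $J'$ and the Jacobian of $\psi$ have rank $d$ almost everywhere. By (5) and (6), $\delta_k=\delta_{k+2}=0$. If $Y'\le Y$, apply Step 3. If $Y'>Y$, invert $\psi$ on a small ball and exchange the families. Step 3 then gives $Y=Y'$, a contradiction.

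*Proof of iii).* Choose $k$ beyond which $\delta_k$ is constant. The space $W_k$ contains only finitely many true scores. So, for large $n$, (7) holds for every $w$ of length $n$. Summing over $a$ gives

$$p(w)=p'(C^+(w))-p'(C^-(w)).$$

The left sides sum to one and the sets are disjoint. Hence each $C^-(w)$ has probability zero, and $p'(C^+(w))=p(w)>0$. The score laws therefore agree, and $Y'^n\ge Y^n$. ∎

### A.4 Two facts about generic HMMs

Since $X\le2^m$, there is a cyclic binary sequence of length $X$ whose $X$ windows of length $m$ are distinct [13]. Let $U$ be the set of these windows. We identify bit 1 with symbol 1 and bit 0 with symbol 2. Consider the HMM that starts uniformly, moves around this cycle and emits its bits. Cyclic examples of this kind are also used in [10]. For this HMM, the rows $\mathbb 1^TM_u$, $u\in U$, are the standard basis vectors, and so are the columns $M_u\mathbb 1$. This gives the first fact.

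**Fact A.** *For almost every HMM, any $X$ of the $X+1$ rows $\alpha(u)$, $u\in U\cup\{\emptyset\}$, are independent. So are the columns $M_u\mathbb 1$, $u\in U$.*

**Fact B.** *Let $P$ be invertible and let $B_1^{-1}B_2$ have distinct diagonal entries. Suppose another HMM satisfies $M_j'S=\kappa_jSM_j$ for all $j$, where $S$ is invertible, $S\mathbb 1=\mathbb 1$ and $\kappa_j\ne0$. Then $S$ is a permutation matrix, $P'S=SP$, and $b_j'=\kappa_jSb_j$.*

*Proof.* The matrix $S$ conjugates $M_1^{-1}M_2=B_1^{-1}B_2$ to a diagonal matrix. So $S$ has one nonzero entry in each row and column, and $S\mathbb 1=\mathbb 1$ makes it a permutation. Relabel so that $S=I$. Then $P'=P\Delta$ for a diagonal $\Delta$, and $P\Delta\mathbb 1=\mathbb 1$ forces $\Delta=I$. Hence $B_j'=\kappa_jB_j$. ∎

### A.5 Proof of Lemma 3

Since $\mathrm ds_u=s_u(1-s_u)\,\mathrm dr(u)$, the entries of the Jacobian of (2) are polynomials in the $s_u$ over $\mathbb R(\theta)$. By Lemma 1 and (4), the $s_u$ are algebraically independent over $\mathbb R(\theta)$. It therefore suffices to obtain rank $d$ after substituting numbers of our choice for the $s_u$. Some minor is then a nonzero analytic function on the connected parameter space.

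Put $z_k=\mathbf 1\{y_k=1\}$. Substitute the action probabilities of the following policy. First, $a_1=z_1$ and $a_2=z_2$. Then:

- If $z_1z_2=11$, play $a_k=z_k$ for $2m+1$ more steps.
- If $z_1z_2=10$, play $a_k=z_k$ for $m$ more steps, and then spell $y_{m+3}$ in $\ell$ bits.
- If $z_1z_2=01$, play $a_k=z_k$ for $m$ more steps, and then toss one fair coin.

All other actions are 0. The policy fits into $n_0$ steps.

Let $N_1=M_1$ and $N_0=P-M_1$, and define $N_u$ for binary words by multiplication. Let $A_{ij}$ have rows $\pi_0^TN_iN_jN_u$, and let $F$ have columns $N_u\mathbb 1$, for $u\in U$. For almost every $(P,B)$, the matrices $N_0$, $N_1$, $F$ and the matrix with rows $\mathbb 1^TN_u$ are invertible, the last two by the cyclic example. Thus $\det A_{ij}$ is a nonzero homogeneous polynomial in $\pi_0$. Fix $\theta$ at which all these matrices are invertible and $b_1$ has distinct entries.

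Let a dot denote differentiation along a vector in the kernel of the substituted Jacobian. In the first two cases $s_u(1-s_u)=0$, so only derivatives of $p$ appear.

The case $11$ shows that $A_{11}F$, $A_{11}N_zF$, $A_{11}\mathbb 1$ and $\pi_0^TN_1^2F$ have zero derivative. Hence so do $F^{-1}N_zF$ and $F^{-1}\mathbb 1$. With $\Xi=\dot FF^{-1}$, this says

$$\dot N_z=\Xi N_z-N_z\Xi\quad(z=0,1),\qquad\Xi\mathbb 1=0.$$

Since $B_1=(N_0+N_1)^{-1}N_1$, we get $\dot B_1=\Xi B_1-B_1\Xi$. The left side is diagonal and the right side has zero diagonal, so both vanish. Thus $\Xi$ is diagonal, and $\Xi\mathbb 1=0$ gives $\Xi=0$. Consequently $\dot P=0$, $\dot N_z=0$ and $\dot F=0$, and then $\dot\pi_0=0$.

The case $10$ now gives $A_{10}P\dot b_j=0$ for every $j$, so $\dot B=0$. Up to this point we have used only derivatives of $p$, which proves the second assertion of the lemma.

Finally, the case $01$ gives $\tfrac14A_{01}P\dot c=0$, so $\dot c=0$. ∎

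### A.6 Proof of Theorem 2

The bound on $n^*$ follows from $m<\log_2X+1$ and $\max(m+1,\ell)<\log_2(X+Y)+2$.

*Proof of i).* There are finitely many choices of $(X',Y')$ with $d'\le d$. By Lemmas 1 and 3, Theorem 1 ii) applies with $k=n_0$. It gives $Y'=Y$ and $d'=d$, hence $X'=X$. It also gives (3) along a branch $\psi$, whose Jacobian is invertible almost everywhere.

Work on the dense open subset of the ball where $\theta$ satisfies the conclusion of Fact A and the first hypotheses of Fact B, and where $\psi(\theta)$ satisfies Lemma 3. This suffices, since being a relabeling is a closed condition.

Differentiate $p'(\varphi w)=p(w)$ with respect to $c$. By Lemma 3, the derivatives of $\pi_0'$, $P'$ and $B'$ with respect to $c$ vanish. Next, (3) gives $\alpha'(\varphi w)c'=\alpha(w)c$. Differentiating this with respect to $c$ yields

$$\alpha(w)=\alpha'(\varphi w)S,\qquad S=\partial c'/\partial c,\tag{11}$$

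for $1\le|w|\le n_0$. By Fact A, $S$ is invertible, and (3) gives $S\mathbb 1=\mathbb 1$ and $Sc=c'$.

Summing (11) over the one-letter extensions of $u$ gives $\alpha(u)P=\alpha'(\varphi u)P'S$. Taking $u\in U$ shows that $SP=P'S$. Taking $u=\emptyset$ then shows that $\pi_0^T=\pi_0'^TS$, so (11) also holds for the empty word.

Fix a rival symbol $j$. For $u\in U\cup\{\emptyset\}$, let $\chi(u)$ be the true symbol with $\varphi(u\chi(u))=\varphi(u)j$. By (11),

$$\alpha(u)M_{\chi(u)}=\alpha(u)S^{-1}M_j'S.\tag{12}$$

Hence the $X+1$ rows $[\alpha(u),\ \alpha(u)M_{\chi(u)}]$ are dependent. This is a polynomial condition on $\theta$ that holds on an open set. It therefore holds for every HMM of these dimensions, with the same function $\chi$.

Take $t_1,\dots,t_Y>0$. Let $\rho$ and $v$ be the Perron eigenvalue and right eigenvector of $\sum_it_iM_i$, and put $\Delta=\operatorname{diag}(v)$. The matrices $\rho^{-1}t_i\Delta^{-1}M_i\Delta$ define another HMM: their sum is a positive stochastic matrix, and the diagonal likelihood matrices are $t_iB_i(\sum_lt_lB_l)^{-1}$. Give it a prior proportional to $\Delta\pi_0$. After rescaling rows and columns, the dependence for this HMM says that the rows

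$$[\alpha(u),\ t_{\chi(u)}\alpha(u)M_{\chi(u)}]$$

are dependent.

By Fact A, the relation $\sum_u\lambda_u\alpha(u)=0$ is unique up to scale, and every $\lambda_u$ is nonzero. Hence $\sum_u\lambda_ut_{\chi(u)}\alpha(u)M_{\chi(u)}=0$ for all positive $t$. Since each $M_i$ is invertible,

$$\sum_{u:\chi(u)=i}\lambda_u\alpha(u)=0\qquad\text{for every }i.$$

No proper subset of these rows is dependent, so $\chi$ is constant. By (12), $M_j'S=SM_{\chi(\emptyset)}$. The map $j\mapsto\chi(\emptyset)$ is a permutation of the symbols. Fact B now shows that $\theta'$ is a relabeling of $\theta$.

*Proof of ii).* The map $\Phi_n$ takes values in a simplex of dimension $2^n-1<d$. Being analytic, it has constant rank near almost every point. The fiber through such a point has positive dimension. ∎

### A.7 Proof of Theorem 3

Put $h=\hat X^2+2X$ and $L=6X$. Since $\bar d\ge X^2+X+\hat X^2+2$, we have $h+L+2\le2\bar d$. Also $d'\le\bar d$. By Theorem 1 i), $Y'=Y$ and (3) holds to depth $h+L$ along a branch. Everything below applies whether the true family is matched or mismatched.

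**Step 1: the symbols.** For $|u|\le h$ and $|w|=L$, define

$$H[u,w]=p\big(\varphi^{-1}(\varphi(u)w)\big).$$

On the branch this equals $\alpha'(\varphi u)M_w'\mathbb 1$, so $H$ has rank at most $X$. This polynomial condition extends to all $(\pi_0,P,B)$, including $P=I$.

Let $H_b$ be the matrix $H$ for independent observations with law $b$. Let $\rho_j$ be the largest rank of a nonnegative combination of $j$ such matrices. The case $P=I$ shows that $\rho_X\le X$.

Suppose that $\rho_{j+1}=\rho_j$ for some $1\le j<X$, and let $G$ attain $\rho_j$. Then $\operatorname{rank}(G+tH_b)\le\operatorname{rank}G$ for all $t\ge0$ and all $b$. To first order in $t$, this says that $H_b\ker G\subset\operatorname{im}G$. Consequently, every matrix in the linear span of the $H_b$ has rank at most $2\operatorname{rank}G\le2X$.

Now restrict to rows with $|u|=h$, and take $b=(t,1-t,0,\dots,0)$. The polynomials $t^i(1-t)^{h+L-i}$ are independent. So the span contains the 0–1 matrix which indicates that $\varphi^{-1}(\varphi(u)w)$ lies in $\{1,2\}^{h+L}$ and has exactly $2X$ ones.

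For $0\le i\le2X$, choose a row $u\in\{1,2\}^h$ with $2X-i$ ones. It has $\binom Li$ nonzero entries. Since $\binom Li>2\binom L{i-1}$ in this range, each of these rows has a nonzero entry outside the supports of all earlier ones. The rank is thus at least $2X+1$, a contradiction.

Hence $\rho_1<\rho_2<\dots<\rho_X\le X$, and $\rho_1=1$. For positive $b$, all normalized rows of $H_b$ are therefore equal. Sum the normalized row $u$ over the words $w$ that begin with $j$. The result is the $b$-probability of the symbol $i$ with $\varphi(ui)=\varphi(u)j$. Choosing $b$ with distinct entries shows that $i$ does not depend on $u$. After one relabeling of the symbols, $\varphi$ is the identity to depth $h+1$.

**Step 2: the true HMM.** This is the usual realization argument [9]. Let $A$ have rows $\alpha(u)$ and let $F$ have columns $M_u\mathbb 1$, for $u\in U$. Both are invertible by Fact A. Since $2m+1\le h+1$,

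$$AF=A'F',\qquad AM_jF=A'M_j'F',\qquad A\mathbb 1=A'\mathbb 1,\qquad\pi_0^TF=\pi_0'^TF'.$$

Thus $X'=X$. The matrix $S=F'F^{-1}=A'^{-1}A$ satisfies $M_j'S=SM_j$, $S\mathbb 1=\mathbb 1$ and $\pi_0'^TS=\pi_0^T$. Fact B applies.

**Step 3: the agent's HMM.** We drop the hats and work over $\mathbb C$, with $V=\mathbb C^X$ and $V'=\mathbb C^{X'}$. The facts about algebraic groups used here are in [17]. Put $\zeta=c\otimes\mathbb 1-\mathbb 1\otimes c'$. Equality of scores says that

$$(\pi_0\otimes\pi_0')^T(\gamma\otimes\gamma')\zeta=0\tag{13}$$

for $(\gamma,\gamma')=(M_w,M_w')$ with $1\le|w|\le X^2$.

The spans of the vectors $(M_w\otimes M_w')\zeta$, $1\le|w|\le j$, stop growing as soon as two consecutive ones agree. They have dimension at most $X^2$, so (13) holds for all nonempty words. It then holds on the Zariski closure $\Gamma$ of these pairs in $GL(V)\times GL(V')$. As a closed subsemigroup, $\Gamma$ is a group.

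The projection of $\Gamma$ to $GL(V)$ is a closed subgroup containing $B_1^{-1}B_2$. The diagonal entries of this matrix are almost surely multiplicatively independent. So the projection contains all invertible diagonal matrices, and hence $P$. Its Lie algebra contains $Pe_1e_1^TP^{-1}$, which almost surely has no zero entry. Being stable under diagonal conjugation, the Lie algebra contains every matrix unit. The projection is therefore $GL(V)$.

By Levi's theorem and simple connectedness of $SL(V)$, there is a representation $\varrho$ of $SL(V)$ on $V'$ with $(g,\varrho(g))\in\Gamma$ for all $g$. Since $\dim V'\le\dim V$, it is trivial, dual or standard; for $X=2$ the last two coincide. Let $E$ be the subrepresentation of $V\otimes V'$ generated by $\zeta$. By (13), $\pi_0\otimes\pi_0'$ annihilates $E$. We may assume that $c$ is not parallel to $\mathbb 1$.

- If $\varrho$ is trivial, then $E$ contains $\mathbb 1\otimes\mathbb 1$, because $SL(V)$ spans all matrices. This vector is not annihilated.
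- If $\varrho$ is dual and $X\ge3$, then $V\otimes V'$ is the sum of the scalar and the traceless matrices. The tensor $\zeta$ has rank one or two, so $E$ contains all traceless matrices. No functional of rank one annihilates them.

So $\varrho(g)=SgS^{-1}$ for some $S$. For $(\gamma,\gamma')\in\Gamma$, put $x^T=\pi_0^T\gamma$ and $x'^T=\pi_0'^T\gamma'S$. Applying (13) to $(\gamma g,\gamma'\varrho(g))$ gives

$$(x^Tgc)(x'^TgS^{-1}\mathbb 1)=(x^Tg\mathbb 1)(x'^TgS^{-1}c').$$

By homogeneity this holds for all matrices $g$. The four factors are linear forms in $g$, and $x^Tgc$ is not proportional to $x^Tg\mathbb 1$. By unique factorization, $x'$ is parallel to $x$, and after rescaling $S$ we have $S\mathbb 1=\mathbb 1$ and $Sc=c'$.

The identity element of $\Gamma$ now gives $\pi_0'^TS=\pi_0^T$. The elements $(gM_j,\varrho(g)M_j')$ show that $v^TS^{-1}M_j'S$ is parallel to $v^TM_j$ for every $v\ne0$. Hence $M_j'S=\kappa_jSM_j$, and Fact B applies.

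Finally, the rival likelihood matrix is stochastic, so $B\kappa=\mathbb 1$. If $Y\le X$, then $B$ almost surely has full column rank, and $\kappa=\mathbb 1$. ∎

### A.8 Proof of Theorem 4

Each choice of dimensions and zero pattern gives a rational family of rivals, once impossible words are assigned score zero. There are countably many such families. By Theorem 1 iii), the mean score $f_n=\sum_{|w|=n}p(w)r(w)$ equals $\pi_0'^TP'^nc'$ for all $n$ from some $n_1$ on. Hence the infinite Hankel matrix $[f_{n_1+i+j}]_{i,j\ge0}$ has rank at most $X'$.

*Proof of i).* Here $f_n=\pi_0^TP^nc$. For almost every agent, this is a sum of $X$ distinct nonzero geometric sequences with nonzero coefficients. Its Hankel rank is $X$, so $X'\ge X$. Theorem 1 iii) also gives $Y'\ge Y$.

*Proof of ii).* Suppose that a set of positive measure has matched rivals. Then, for some fixed $n_1$ and $X'$, all Hankel minors of order $X'+1$ vanish identically in the parameters.

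Fix all parameters except $\hat\pi_0$, choosing $(\hat P,\hat B,c)$ as in A.1. The $f_n$, $n\ge n_1$, then satisfy a linear recurrence whose coefficients are rational functions of $\hat\pi_0$. Their poles therefore lie in one fixed hypersurface. But by A.1 and the positivity of $p(w)$, the function $f_n$ has poles along $Y^n$ distinct hyperplanes. This is a contradiction for large $n$. ∎

### A.9 Proof of Corollary 1

Replace each $c_i$ by $\sigma(c_i)$, so that the parameter space is bounded. The graph of $\Phi_n$ is definable in the real exponential field, which is o-minimal [14]. Its frontier, the closure minus the graph, thus has dimension less than $d$ [15, Chapter 4]. So does the projection $E$ of the frontier to the probability simplex.

By Lemma 3, $\Phi_n$ is an immersion almost everywhere. Hence the definable set $\Phi_n^{-1}(E)$ has empty interior, and is null.

Take $\theta$ outside this set, satisfying Lemma 3 and Theorem 2. If $\Phi_n(\theta_j)\to\Phi_n(\theta)$, then no limit point of $(\theta_j)$ lies on the boundary. By Theorem 2, every limit point is a relabeling of $\theta$.

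Fix labels by ordering the entries of $c$, and then the entries of the first row of $B$. Almost surely there are no ties at $\theta$. We now have a multinomial model with positive cell probabilities and a smooth parametrization, whose Jacobian has full rank at $\theta$ and whose inverse is continuous at $\Phi_n(\theta)$. Under these conditions, Birch's theorem [16] gives consistency and asymptotic normality of maximum likelihood, with covariance $I(\theta)^{-1}$. With probability tending to one, the supremum of the likelihood is attained in a fixed compact neighborhood of $\theta$. ∎
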